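# The Oracle Properties of the Adaptive Lasso by Direct Comparison

Claude

*Autonomous unpublished manuscript*

Zou (2006) proved that the adaptive lasso selects the true model with probability tending to 1 and estimates the nonzero coefficients as efficiently as least squares on that model. We give a short proof of this theorem under its original hypotheses, by comparing the minimum of the criterion with its values at two explicit points. The first point replaces the irrelevant predictors by their projections onto the relevant ones, and shows that the irrelevant coefficients are exactly 0. The second is the least squares fit of the true model, and yields the limit law. No optimality conditions, convex analysis, preliminary rate of convergence, or limit theory for minimizers is needed.

KEY WORDS: Adaptive lasso; Asymptotic normality; Oracle procedure; Orthogonal projection; Variable selection.

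## 1. INTRODUCTION

A natural benchmark for a sparse regression method is the statistician who is told which predictors matter. Consider the model $y=X\beta^*+\epsilon$, where $X$ has columns $x_1,\ldots,x_p\in\mathbb R^n$, and let $\mathcal A=\{j:\beta_j^*\ne0\}$. An estimator has the *oracle properties* of Fan and Li (2001) if

- its support equals $\mathcal A$ with probability tending to 1, and
- its coordinates in $\mathcal A$ have the same limit law as least squares on the predictors in $\mathcal A$.

The lasso (Tibshirani 1996) does not have both properties. Zou (2006, thm. 2) showed that both hold once the penalty on each coefficient is divided by a power of the magnitude of a pilot estimate. He obtained the limit law from the epi-convergence theory of Geyer (1994) and Knight and Fu (2000), and then the support from the Karush–Kuhn–Tucker (KKT) conditions.

Two shorter routes are known. One bounds the error of the whole estimator, inserts that bound into the stationarity equations to find the zeros, and derives the limit law in a third stage. This scheme appears in Fan and Li (2001) and was applied to adaptive weights by Wang and Leng (2007). Amann and Schneider (2018, prop. 3 and thm. 6) gave a compact version of its first two stages for a least squares pilot. The other route solves the penalized problem restricted to $\mathcal A$, checks that this "witness" satisfies the KKT conditions of the full problem, and appeals to uniqueness (Huang, Ma, and Zhang 2008; Wainwright 2009; Zou and Zhang 2009).

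Each of these proofs analyzes a penalized estimator before it finds the zeros. In this article we find the zeros first. With high probability, *any* coefficient vector that uses an irrelevant predictor is strictly improved by projecting its fitted values onto the span of the relevant predictors. This holds however far the vector is from $\beta^*$, so nothing has to be known in advance about the minimizer.

Section 2 states this observation as a deterministic lemma. Section 3 gives the oracle theorem and identifies the earlier work closest to our argument. Section 4 records weaker hypotheses under which the same proof works, and Section 5 concludes. All proofs are in the Appendix.

## 2. HEAVILY PENALIZED PREDICTORS CAN BE PROJECTED OUT

Nothing in this section is random, and $\|\cdot\|$ is the Euclidean norm. Write $X=[X_1,X_2]$, where $X_1$ holds the columns in $\mathcal A$, and split a coefficient vector accordingly as $(a,b)$. Consider the criterion

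$$Q(a,b)=\|y-X_1a-X_2b\|^2+\sum_{j\in\mathcal A}t_j|a_j|+\sum_{j\notin\mathcal A}t_j|b_j|,\tag{1}$$

with all $t_j\ge0$. For $j\notin\mathcal A$ we allow $t_j=\infty$, with $\infty\cdot0=0$.

Assume that $X_1$ has full column rank, and let $s>0$ be its smallest singular value. Define the oracle least squares estimate, its residual, and a number $\delta$ by

$$\tilde\beta=(X_1^TX_1)^{-1}X_1^Ty,\qquad r=y-X_1\tilde\beta,\qquad \delta=\|t_{\mathcal A}\|/s.$$

(If $\mathcal A$ is empty, take $r=y$ and $\delta=0$, and ignore all statements about $a$.) The triangle and Cauchy–Schwarz inequalities give, for all $a$ and $c$,

$$\sum_{j\in\mathcal A}t_j\bigl(|a_j+c_j|-|a_j|\bigr)\le\|t_{\mathcal A}\|\,\|c\|\le\delta\|X_1c\|.\tag{2}$$

Thus moving the fit a unit distance by means of the relevant predictors costs at most $\delta$ in penalty.

**Lemma 1.** If

$$t_j>2|x_j^Tr|+\delta\|x_j\|\qquad\text{for all }j\notin\mathcal A,\tag{3}$$

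then every minimizer $(a,b)$ of $Q$ satisfies $b=0$ and $\|a-\tilde\beta\|\le\delta/s$.

Condition (3) weighs a saving against two costs. Replacing one unit of $x_j$ by its projection onto the span of $X_1$ saves $t_j$. It adds at most $2|x_j^Tr|$ to the residual sum of squares and at most $\delta\|x_j\|$ to the penalty on $\mathcal A$.

## 3. ADAPTIVE LASSO

### 3.1 Definition

The setting is that of Zou (2006), who took it from Knight and Fu (2000). The design is nonrandom, $p$ and $\beta^*$ are fixed, and

(a) the errors $\epsilon_i$ are iid with mean 0 and variance $\sigma^2$;

(b) $X^TX/n$ converges to a positive definite matrix $C$.

Let $C_{11}$ be the block of $C$ indexed by $\mathcal A$. As in Zou's proof, the errors enter only through the classical limit

$$X^T\epsilon/\sqrt n\to_d \mathrm N(0,\sigma^2C).\tag{4}$$

For completeness we verify (4) in the Appendix. Here the rows of $X$ are the first $n$ terms of one sequence $\xi_1^T,\xi_2^T,\ldots$. Rows that change with $n$ are also covered, under Knight and Fu's standing condition $\max_i\|\xi_i\|^2/n\to0$; without it, even least squares need not be asymptotically normal.

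Let $\hat\beta$ be any pilot estimator with $\sqrt n(\hat\beta-\beta^*)=O_p(1)$, and fix $\gamma>0$. The adaptive lasso estimate $\hat\beta^{*(n)}$ minimizes (1) with

$$t_j=\lambda_n/|\hat\beta_j|^\gamma.$$

A pilot coordinate equal to 0 gives $t_j=\infty$ and forces the corresponding coefficient to be 0. Denote the support of $\hat\beta^{*(n)}$ by $\mathcal A_n^*$.

### 3.2 Oracle Properties

**Theorem 1** (Zou 2006, thm. 2). If $\lambda_n/\sqrt n\to0$ and $\lambda_nn^{(\gamma-1)/2}\to\infty$, then

1. $P(\mathcal A_n^*=\mathcal A)\to1$;
2. $\sqrt n\bigl(\hat\beta^{*(n)}_{\mathcal A}-\beta^*_{\mathcal A}\bigr)\to_d\mathrm N(0,\sigma^2C_{11}^{-1})$.

*Remark 1.* Each tuning condition has one job. The first makes $\delta$ tend to 0 in probability. The second makes the left side of (3) grow faster than $\sqrt n$, whereas the right side is $O_p(\sqrt n)$.

*Remark 2.* The proof also bounds the distance to the oracle estimate itself: $\hat\beta^{*(n)}_{\mathcal A}-\tilde\beta=O_p(\lambda_n/n)$.

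### 3.3 Relation to Earlier Proofs

Both comparisons in the proof of Lemma 1 have precedents. Tropp (2004) compared two exact representations of a noiseless signal by regressing the columns of one on those of the other. Our first comparison makes the same exchange in a penalized problem with noise, where the fitted values change as well. Van de Geer and Bühlmann (2009, lemmas 6.1 and 6.2) used the same orthogonal decomposition to exclude false positives for the noiseless lasso, working by block elimination in the KKT equations. The second comparison is the familiar "basic inequality," used in essentially this form by Zou and Zhang (2009, proof of thm. 3.1).

Conditions like (3) are also known. Tropp (2006, lemma 6) obtained one for equal weights from the subgradient description of the restricted minimizer, and (3) has the shape of the screening tests of El Ghaoui, Viallon, and Rabbani (2012). Our contribution is the observation that the two comparisons alone prove the whole oracle theorem. Table 1 shows which steps this removes.

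*Table 1. What Each Route Needs in Order to Obtain Exact Zeros*

| Route | Intermediate result about a penalized estimator | Optimization theory |
|---|---|---|
| Epi-convergence | Limit law of the whole vector | Convergence of minimizers; necessity of KKT |
| Rate first | Root-$n$ bound on the whole vector | Necessity of KKT |
| Witness | Error bound for the restricted solution | Sufficiency of KKT; uniqueness |
| Block elimination | Schur complement identity involving a subgradient | Necessity of KKT |
| This article | None | Definition of a minimizer |

## 4. FURTHER EXTENSIONS

Lemma 1 involves neither the origin of the weights nor the rank of $X_2$. The same proof therefore gives the following statement, whose conditions on the weights are of the kind used by Wang and Leng (2007).

**Corollary 1.** Let $y=X\beta^*+\epsilon$, with $X$ fixed or random. Suppose that $X^T\epsilon=O_p(\sqrt n)$ and $X^TX/n\to_pC$, where only $C_{11}$ is required to be positive definite. Suppose also that $t_j/\sqrt n\to_p0$ for $j\in\mathcal A$ and $t_j/\sqrt n\to_p\infty$ for $j\notin\mathcal A$. Then any estimator $(a,b)$ that minimizes (1) has support $\mathcal A$ with probability tending to 1, and $\sqrt n(a-\tilde\beta)\to_p0$.

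This allows dependent errors and exactly collinear irrelevant predictors. It also covers the slower pilots of Zou (2006, remark 1). Indeed, if $\rho_n(\hat\beta-\beta^*)=O_p(1)$ with $\rho_n\to\infty$, then the conditions on $t_j$ hold whenever $\lambda_n/\sqrt n\to0$ and $\rho_n^\gamma\lambda_n/\sqrt n\to\infty$.

## 5. CONCLUSION

The adaptive weights make an irrelevant predictor more expensive than its projection onto the relevant ones, by a margin that its contribution to the fit cannot repay. Once those predictors are gone, the remaining penalty is too weak to move the least squares estimate on the root-$n$ scale. Each statement takes one comparison to prove, and together they give the oracle theorem. The argument relies on squared error loss, and we have not treated Zou's separate results on generalized linear models and minimax risk.

## APPENDIX: PROOFS

### Proof of Lemma 1

Let $(a,b)$ minimize $Q$. Because $Q(0,0)$ is finite, $b_j=0$ whenever $t_j=\infty$, and we omit such $j$ from the sums below.

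*First comparison.* Regress $X_2b$ on $X_1$:

$$X_2b=X_1c+z,\qquad X_1^Tz=0,\qquad\text{so that}\quad\|X_1c\|\le\|X_2b\|.$$

Let $e=y-X_1(a+c)$ be the residual at the point $(a+c,0)$. The residual at $(a,b)$ is then $e-z$. The vector $e-r$ lies in the span of $X_1$, and both $z$ and $r$ are orthogonal to that span. Hence $e^Tz=r^Tz=r^TX_2b$, and

$$\|e\|^2-\|e-z\|^2=2e^Tz-\|z\|^2\le2r^TX_2b.$$

Combining this with (2) gives

$$\begin{aligned}
0\le Q(a+c,0)-Q(a,b)&\le2r^TX_2b+\delta\|X_2b\|-\sum_{j\notin\mathcal A}t_j|b_j|\\
&\le\sum_{j\notin\mathcal A}\bigl(2|x_j^Tr|+\delta\|x_j\|-t_j\bigr)|b_j|.
\end{aligned}$$

Every factor in parentheses is negative by (3). Therefore $b=0$.

*Second comparison.* Put $d=\tilde\beta-a$. By Pythagoras' theorem, $\|y-X_1a\|^2=\|r\|^2+\|X_1d\|^2$. Using (2) again,

$$0\le Q(\tilde\beta,0)-Q(a,0)\le-\|X_1d\|^2+\delta\|X_1d\|.$$

Therefore $s\|d\|\le\|X_1d\|\le\delta$. ∎

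### Proof of Theorem 1

By (b), $\|x_j\|=O(\sqrt n)$, and $s^2/n$ tends to the smallest eigenvalue of $C_{11}$, which is positive. By (4),

$$\sqrt n(\tilde\beta-\beta^*_{\mathcal A})=\left(\frac{X_1^TX_1}{n}\right)^{-1}\frac{X_1^T\epsilon}{\sqrt n}\to_d\mathrm N(0,\sigma^2C_{11}^{-1}),\tag{A.1}$$

and so $x_j^Tr=x_j^T\epsilon-x_j^TX_1(\tilde\beta-\beta^*_{\mathcal A})=O_p(\sqrt n)$.

For $j\in\mathcal A$ we have $\hat\beta_j\to_p\beta_j^*\ne0$, so $t_j$ is finite with probability tending to 1 and is $O_p(\lambda_n)$. Hence $\delta=O_p(\lambda_n/\sqrt n)=o_p(1)$, and the right side of (3) is $O_p(\sqrt n)$. For $j\notin\mathcal A$ we have $\sqrt n\hat\beta_j=O_p(1)$, so

$$\frac{t_j}{\sqrt n}=\frac{\lambda_nn^{(\gamma-1)/2}}{|\sqrt n\hat\beta_j|^\gamma}\to_p\infty.$$

Thus (3) holds with probability tending to 1, and on that event Lemma 1 gives

$$\mathcal A_n^*\subseteq\mathcal A\qquad\text{and}\qquad\sqrt n\,\bigl\|\hat\beta^{*(n)}_{\mathcal A}-\tilde\beta\bigr\|\le\frac{\sqrt n}{s}\,\delta=O_p\!\left(\frac{\lambda_n}{\sqrt n}\right)=o_p(1).\tag{A.2}$$

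Part 2 follows from (A.1), (A.2), and Slutsky's theorem. In particular, $\hat\beta_j^{*(n)}\to_p\beta_j^*\ne0$ for each $j\in\mathcal A$. Together with the inclusion in (A.2), this proves part 1. ∎

### Proof of Corollary 1

Now $\|x_j\|=O_p(\sqrt n)$, and $s^2/n$ has a positive limit in probability. The identity in (A.1) gives $\tilde\beta-\beta^*_{\mathcal A}=O_p(n^{-1/2})$, and hence $x_j^Tr=O_p(\sqrt n)$ as before. By the conditions on $t_j$, we have $\delta=o_p(1)$, and (3) holds with probability tending to 1. On that event Lemma 1 gives $b=0$ and $\sqrt n\|a-\tilde\beta\|\le\sqrt n\,\delta/s=o_p(1)$. Finally, $a\to_p\beta^*_{\mathcal A}$, a vector with no zero coordinate. ∎

### Verification of the Classical Limit (4)

We use the Lindeberg–Feller theorem (van der Vaart 1998, prop. 2.27). It states that if $Z_{n1},\ldots,Z_{nn}$ are independent centered random vectors with $\sum_i\operatorname{cov}(Z_{ni})\to\Sigma$ and $\sum_iE[\|Z_{ni}\|^2I(\|Z_{ni}\|>\eta)]\to0$ for every $\eta>0$, then $\sum_iZ_{ni}\to_d\mathrm N(0,\Sigma)$.

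Let $m_n=\max_{i\le n}\|\xi_i\|/\sqrt n$. For a single sequence of rows, the convergence of $n^{-1}\sum_{i\le n}\|\xi_i\|^2$ to $\operatorname{tr}C$ implies that $\|\xi_n\|^2/n\to0$, and hence that $m_n\to0$. For rows that change with $n$, this is the standing condition. Take $Z_{ni}=\xi_i\epsilon_i/\sqrt n$. The covariances sum to $\sigma^2X^TX/n\to\sigma^2C$, and the Lindeberg sum is at most

$$\operatorname{tr}(X^TX/n)\,E\bigl[\epsilon_1^2I(m_n|\epsilon_1|>\eta)\bigr],$$

which tends to 0 by dominated convergence. ∎
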